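# A One-Step Proof of Local Convergence for the Secant Method in Zero-Residual Nonlinear Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Broyden's secant update extends directly to rectangular Jacobians. Coleman, Xu and Liu based a nonlinear least-squares method on this extension, and gave explicit conditions on the starting point and starting matrix for convergence at the linear rate 0.671.

In this paper we give a short proof of their theorem by showing that one iteration reproduces its hypotheses. The proof quotes no lemma, needs no rank theorem or inverse bound for the secant matrices, and sums no series. It keeps the original constants and applies to every rate in $(0,1)$. We make explicit three assumptions that the original proof uses tacitly: the residual is zero, full steps are taken, and the Lipschitz neighborhood is a ball about the solution. Finally, we show that the printed statement is false if any one of these is dropped.

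## 1 Introduction

The nonlinear least-squares problem is

$$\min_x f_2(x)=\tfrac12\|F(x)\|^2, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$, $m\ge n$, is continuously differentiable with Jacobian $J(x)$. Unmarked norms are vector or matrix 2-norms. A secant method works with a matrix $B_k$ in place of $J(x_k)$. After a step $s_k=x_{k+1}-x_k$, with $y_k=F(x_{k+1})-F(x_k)$, it applies Broyden's update [1],

$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)s_k^T}{s_k^Ts_k}. \tag{1.2}$$

The main theorem of Coleman, Xu and Liu [4, Theorem 3.1] describes an explicit set of starting pairs $(x_0,B_0)$ from which this method converges linearly to a solution $x^*$. Their analysis follows Broyden's [2] for square systems.

In the square case, an elementary proof of local convergence was given by Dennis [5]. The standard argument today is that of *bounded deterioration* [3], [6, Section 8.2]. With $e_k=x_k-x^*$ and $E_k=B_k-J(x^*)$, and with $L$ a Lipschitz constant of the Jacobian, it rests on

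$$\|E_{k+1}\|\le\|E_k\|+\tfrac12L(\|e_k\|+\|e_{k+1}\|). \tag{1.3}$$

The increments in (1.3) are accumulated in a geometric sum. A perturbation lemma then bounds $\|B_k^{-1}\|$, and a Taylor remainder lemma gives the contraction. This argument does not cover the whole starting set of [4], as we explain in Section 3. More recently, Lin, Ye and Zhang [7, Lemma 1] gave explicit conditions for any prescribed rate, again for square systems. Their conditions force $\|J(x^*)^{-1}\|L\|e_0\|\le 1/64$, where [4] allows about $0.244$.

How much of this apparatus does the theorem of [4] need? Our observation is that its main hypothesis is an invariant of the iteration. When the hypothesis is suitably arranged, a step cannot increase its left side or decrease its right side. The resulting proof is simpler in three ways.

(a). Only one step is examined. There is no sum over earlier iterations, and no induction hypothesis has to be devised beyond the hypotheses of the theorem.

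(b). The Moore-Penrose inverse $B_k^\dagger$ enters only through the orthogonal projector $B_kB_k^\dagger$. Hence we never bound $\|B_k^\dagger\|$. We also do not need the rank-preservation theorem [4, Theorem 2.1] or its Sherman-Morrison argument.

(c). One mean value identity handles both the step and the update. It replaces the remainder lemma quoted in [4], and also the approximation $y_k\simeq J(x_{k+1})s_k$, whose error is not estimated there.

The underlying estimates are classical in kind, and we do not claim them as new. Averaged Jacobians, the splitting of $E_{k+1}$ along $s_k$ and its orthogonal complement, and the use of a Lipschitz condition only at $x^*$ are standard [3, 6, 7]. The squared form of (1.3) that we derive is asserted in [4, (3.8)], following [2]. Our contribution is the shorter argument, together with counterexamples showing which assumptions the theorem needs.

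## 2 The Rectangular Secant Iteration

Algorithm 2 of [4] leaves its globalization scheme open. The convergence proof in [4] analyzes the following full-step form.

**Algorithm 1** *(Full-step secant method.)* For $k=0,1,\dots$:

1. *Set $s_k=-B_k^\dagger F(x_k)$ and $x_{k+1}=x_k+s_k$.*
2. *If $s_k\ne0$, obtain $B_{k+1}$ from (1.2). Otherwise set $B_{k+1}=B_k$.*

The theorem in [4] is worded for any least-squares solution $x^*$. Its proof, however, uses the bound $\|F(x)-J(x^*)(x-x^*)\|\le\frac12L\|x-x^*\|^2$, which at $x=x^*$ says that $F(x^*)=0$. No proof can avoid this assumption.

**Theorem 2.1** *Let $x^*$ be a local minimizer of $f_2$ with $F(x^*)\neq0$. For every $\varepsilon>0$ there is a pair $(x_0,B_0)$ with $0<\|e_0\|<\varepsilon$, $\|E_0\|<\varepsilon$ and $B_0^TF(x_0)=0$. From this pair, Algorithm 1 gives $x_i=x_0$ for all $i$.*

(The proof is in the Appendix.)

The starting conditions of [4] hold whenever $e_0$ and $E_0$ are small enough. Hence the conclusion fails, at some admissible start, for *every* problem with nonzero residual. A line search or dogleg built from $s_0$ and $B_0^TF(x_0)$ does not help, since both vectors vanish. Assuming $F(x^*)=0$ therefore excludes no problem for which the printed theorem is true.

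## 3 Local Convergence

This section proves both convergence theorems of [4]. We use two basic properties of the Moore-Penrose inverse: $BB^\dagger$ is the orthogonal projector onto the range of $B$, and $J^\dagger J=I$ when $J$ has full column rank.

**Theorem 3.1** *Suppose that $F(x^*)=0$ and that $J=J(x^*)$ has full column rank. Put $\alpha=\|J^\dagger\|$ and let $0<\theta<1$. Assume that*

1. *$x_0$ lies in a ball $N$ centered at $x^*$ on which $\|J(x)-J\|\le L\|x-x^*\|$,*

2. *$\alpha L\|e_0\|\le2\theta$,*

3. $$\|E_0\|^2+\frac{L^2\|e_0\|^2}{1-\theta^2}\ \le\ \left(\frac{\theta-\frac12\alpha L\|e_0\|}{\alpha(1+\theta)}\right)^2 .$$

*Then the iterates of Algorithm 1 satisfy $\|e_{i+1}\|\le\theta\|e_i\|$ for all $i\ge0$. In particular,*

$$\|e_i\|\le\theta^i\|e_0\|.$$

Theorem 3.1 of [4] follows on taking $\theta=\theta_1\simeq0.671$. Its third condition is our condition 3, and its second, $\alpha L\|e_0\|\le\mu_1\simeq0.244$, implies our condition 2.

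**Proof.** It suffices to show that $\|e_1\|\le\theta\|e_0\|$ and that $(x_1,B_1)$ again satisfies conditions 1–3.

For $u,v\in N$, put $H(u,v)=\int_0^1\big[J((1-t)u+tv)-J\big]\,dt$. The fundamental theorem of calculus and condition 1 give

$$F(v)-F(u)=\big(J+H(u,v)\big)(v-u),\qquad \|H(u,v)\|\le\tfrac12L\big(\|u-x^*\|+\|v-x^*\|\big). \tag{3.4}$$

*The step.* Put $b=\alpha\|E_0\|$ and $h=\frac12\alpha L\|e_0\|$. Conditions 2 and 3 give $(1+\theta)b\le\theta-h$, so $b<1$ and $b+h\le\theta(1-b)$. Since $e_1=e_0-B_0^\dagger F(x_0)$ and $F(x^*)=0$,

$$B_0e_1=B_0B_0^\dagger\big(B_0e_0-F(x_0)\big)=B_0B_0^\dagger\big(E_0-H(x^*,x_0)\big)e_0 .$$

An orthogonal projector does not increase length, so

$$\|e_1\|\le\alpha\|Je_1\|=\alpha\|B_0e_1-E_0e_1\|\le(b+h)\|e_0\|+b\|e_1\|. \tag{3.5}$$

Hence $\|e_1\|\le\theta\|e_0\|$, and conditions 1 and 2 hold at $x_1$.

*The update.* Let $K=H(x_0,x_1)$, so that $y_0=(J+K)s_0$ and $\|K\|\le L\|e_0\|$ by (3.4). Let $P$ be the orthogonal projector onto the span of $s_0$, with $P=0$ if $s_0=0$. The update reads $E_1=E_0(I-P)+KP$, so

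$$E_1E_1^T=E_0(I-P)E_0^T+KPK^T .$$

Taking norms gives $\|E_1\|^2\le\|E_0\|^2+L^2\|e_0\|^2$. Therefore

$$\|E_1\|^2+\frac{L^2\|e_1\|^2}{1-\theta^2}\ \le\ \|E_0\|^2+L^2\|e_0\|^2+\frac{\theta^2L^2\|e_0\|^2}{1-\theta^2}\ =\ \|E_0\|^2+\frac{L^2\|e_0\|^2}{1-\theta^2}.$$

Thus the left side of condition 3 has not increased. Its right side has not decreased, by $\|e_1\|\le\|e_0\|$ and condition 2. So condition 3 holds at $(x_1,B_1)$. □

The proof is complete. The following three remarks relate it to the earlier arguments and to the globalized method.

**Remark 1.** (Rank) Full column rank of the secant matrices is a by-product. We have $\alpha\|E_i\|<1$ for every $i$, and $\alpha\|B_iz\|\ge(1-\alpha\|E_i\|)\|z\|$ for all $z$.

**Remark 2.** (The textbook bound) For small $h>0$, condition 3 permits $b=(\theta-h)/(1+\theta)-O(h^2)$. The bound on $\alpha\|E_1\|$ supplied by (1.3) is at least $b+h$, which then exceeds $\theta/(1+\theta)$. Above that threshold, the contraction estimate no longer gives the rate $\theta$. This is why the standard argument does not cover all of condition 3.

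**Remark 3.** (Globalization) With the constants of [4], every full step reduces $f_2$ by a fixed fraction. Substituting $\|e_1\|\le\theta\|e_0\|$ in the right side of (3.5) gives $\alpha\|Je_1\|\le\theta\|e_0\|$. Then (3.4) gives

$$\alpha\|F(x_1)\|\le\theta(1+\theta h)\|e_0\|,\qquad \alpha\|F(x_0)\|\ge(1-h)\|e_0\|.$$

In [4] we have $\theta\le0.68$ and $h\le1/8$, so $\|F(x_1)\|\le0.85\|F(x_0)\|$ and $f_2(x_1)\le\frac34f_2(x_0)$. The same holds at every later step. Consider any globalization that tries the full step first and accepts it whenever $f_2$ falls by at least a quarter. Under the hypotheses of Theorem 3.1 with these constants, it generates exactly the iterates of Algorithm 1.

**Theorem 3.2** *In Theorem 3.1, conditions 2 and 3 may be replaced by $B_0=J(x_0)$ and*

$$\alpha L\|e_0\|\le\mu(\theta):=\frac{\theta}{\frac12+(1+\theta)c},\qquad\text{where } c=\sqrt{1+\frac1{1-\theta^2}} .$$

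**Proof.** Condition 1 gives $\|E_0\|\le L\|e_0\|$, so the left side of condition 3 is at most $(cL\|e_0\|)^2$. The new hypothesis rearranges to

$$cL\|e_0\|\le\frac{\theta-\frac12\alpha L\|e_0\|}{\alpha(1+\theta)},$$

which implies conditions 2 and 3. □

Since $\mu(0.724)=0.2047\ldots$, this recovers Theorem 3.2 of [4], with $\theta_2\simeq0.724$ and $\mu_2\simeq0.205$.

## 4 Numerical Examples

Theorem 2.1 shows that the residual must vanish. In this section we examine the other two assumptions. Some restriction on the steps is clearly required, since a sufficiently short first step violates $\|e_1\|\le\theta\|e_0\|$ when $e_0\neq0$. Problem 1 shows that the exact-gradient dogleg of [4] does not satisfy the theorem either, even with a large trust region.

In both problems $n=1$, $x^*=0$, $\alpha=L=1$, $\theta=0.671$, $x_0=0.01$ and $\|E_0\|=1/4$. The left side of condition 3 is then below $0.07$, and the right side is above $0.15$. Also $\alpha L\|e_0\|<\mu_1$, so the starting conditions of [4] hold.

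**Problem 1.** (Exact-gradient step) Let $F(x)=(x,\rho)^T$, where $\rho$ is any constant, and let $B_0=(3/4,0)^T$. For a large trust radius, the dogleg step of [4, (2.6)–(2.7)] solves

$$B_0^TB_0\,s=-\nabla f_2(x_0)=-x_0 .$$

This gives $x_1=-\frac79x_0$. The step lowers $f_2$ and is accepted. Since $\frac79>\theta$, the claimed error bound fails at $i=1$, whatever the residual.

**Problem 2.** (Off-center neighborhood) Let $m=1$ and $B_0=3/4$. Choose a smooth $F$ with $F(x)=x$ on $N=(-0.001,\,1)$ and $F(-1/300)=0$. Then $N$ is a neighborhood of $x^*$ that contains $x_0$, and the Jacobian is constant on $N$. Algorithm 1 gives $x_1=-1/300\notin N$ and stays there, so the iterates do not converge to $x^*$. Thus the ball in condition 1 cannot be replaced by an arbitrary neighborhood.

## 5 Concluding Remarks

We have proved the local convergence theorems of [4], with their constants, for full secant steps on zero-residual problems whose Jacobian has full column rank at the solution and satisfies a Lipschitz condition on a ball about it. The argument consists of one mean value identity and two orthogonal projections, applied to a single iteration.

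One limitation should be kept in mind. Nothing here establishes convergence when the residual is small but nonzero. By Theorem 2.1, such a result requires a different step or a further condition on $B_0$. Liu and Luo [8] give a recent local analysis that allows nonzero residuals, for a different method that uses exact gradients and randomized updates of an approximation to $J(x)^TJ(x)$.

## 6 Appendix

**Proof of Theorem 2.1.** Write $J=J(x^*)$. Since $x^*$ is a local minimizer, $J^TF(x^*)=\nabla f_2(x^*)=0$. For $x_0\ne x^*$ close to $x^*$ we have $F(x_0)\ne0$, and we may set

$$w=\frac{F(x_0)}{\|F(x_0)\|},\qquad B_0=(I-ww^T)J .$$

Then $B_0^TF(x_0)=0$. As $x_0\to x^*$,

$$\|E_0\|=\|J^Tw\|\longrightarrow\frac{\|J^TF(x^*)\|}{\|F(x^*)\|}=0,$$

so $\|e_0\|$ and $\|E_0\|$ can both be made smaller than $\varepsilon$. The matrices $B_0^\dagger$ and $B_0^T$ have the same null space, so $s_0=0$. Hence $(x_1,B_1)=(x_0,B_0)$, and the iteration never moves. □
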